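\documentclass[11pt,a4paper]{article}

\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\trans}{\mathsf T}

\title{Simulating matrix products by scalar binary refinement:\\
undecidability and hardness at a fixed mask length}
\author{Claude}
\date{Autonomous unpublished manuscript}

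\begin{document}
\maketitle

\begin{abstract}
The iterates of a scalar binary refinement operator on a compactly supported continuous piecewise
linear seed are exact ReLU networks of fixed width and linear depth. Their size in the uniform norm,
their rate of convergence, and the smoothness of their limit depend on the growth of products of two
transition matrices. For unstructured matrices, boundedness of such products is undecidable. That
result does not reach the classical case of one variable, one component, and dilation two, where
two \(N\times N\) matrices share only \(N+1\) parameters.

We show that this case nevertheless simulates every finite family of real matrices sufficiently
close to the identity. The family appears exactly in the closure of the transition semigroup of a
scalar binary mask, whose length depends only on the number and size of the matrices. Exponential
growth of the family forces exponential growth of the cascade. If instead all products of the
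family have \(\ell^1\) operator norm at most a specified constant slightly above one, the whole
cascade is bounded. The mask is a perturbation of the Thue--Morse mask by filters that recognize
prescribed digit patterns.

Two consequences hold at a single fixed mask length. For masks with real algebraic coefficients,
it is undecidable whether the refinable function belongs to \(C^{1/2}\), even when the cascade is
known to converge and the integer shifts are known to be stable. For masks with rational
coefficients, deciding uniform convergence of the cascade is PSPACE-hard.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Background and motivation}

A real mask \(c=(c_0,\ldots,c_N)\), extended by zero, defines a binary refinement operator and two
transition matrices,
\begin{equation}
\label{eq:V}
 (V_cg)(t)=\sum_jc_jg(2t-j),
 \qquad
 M_q=(c_{q+2i-k})_{0\le i,k<N},\quad q\in\{0,1\}.
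\end{equation}
This is the setting of dyadic wavelets and of binary subdivision curves \cite{CDM,DL}. It is also a
basic example in neural-network approximation. Daubechies et al.\ \cite{refinable} showed that
\(V_c^ng\) is a ReLU network of fixed width and depth \(O(n)\) for each compactly supported
continuous piecewise linear \(g\). Gantumur \cite{atlas} gave a second construction with a two-chart
selector, and the conclusion is now known for matrix masks and lattice dilations
\cite{loop,lattice}.

These theorems determine the architecture. They leave one quantity undetermined, namely the growth
of products of \(M_0\) and \(M_1\). In \cite{atlas} this growth is singled out as the remaining
source of exponential gate scales. Rescaling removes it from the weights \cite{lattice}, but not from
the accuracy. After factors \(1+z\) are divided out of the symbol of the mask, it governs the
convergence of the networks and the H\"older regularity of their limit \cite{DL,Rioul}. Accordingly,
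the certified approximation procedure of Li and Wang \cite{LW} takes a spectral bound as an input.
We ask whether this growth can be decided from the mask.

For arbitrary rational matrices it cannot. Blondel and Tsitsiklis proved that boundedness of all
products of a pair is undecidable \cite{BT}, and Blondel and Canterini did so in a fixed dimension
\cite{BC}. Approximating the joint spectral radius is NP-hard \cite{TB}. These results pass at once
to matrix-valued masks, since any pair of matrices is such a mask on \(\{0,1\}\). A scalar mask with
a large dilation also has room for prescribed blocks, because its number of coefficients is about
the dilation times the matrix size.

There is no such room in \eqref{eq:V}. Each column of \(M_q\) is a shift of the even or the odd part
of one sequence. Protasov \cite{Protasov} determined all common invariant subspaces of these pairs,
and they arise from special zeros of the symbol, so one cannot simply insert a chosen pair as a
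diagonal block. Moreover, exact algorithms have been very successful on wavelet and subdivision
matrices \cite{GP,MR}. One could therefore hope that the scalar binary case is tractable, at least
when the length of the mask is fixed.

\subsection{Main results and contribution}

The structural result is the following. Its precise form is Theorem~\ref{thm:simulation}.

\begin{theorem}[Simulation theorem, informal form]
Given \(D,r\ge1\), there is a length \(N\) with the following property. For all small \(\eps>0\) and
all real \(D\times D\) matrices \(H_1,\ldots,H_r\) within \(\eps^7\) of the identity, there is a
scalar mask on \(\{0,\ldots,N\}\) such that the closure of the semigroup generated by \(M_0,M_1\)
contains an exact copy of the semigroup generated by the \(H_a\). If all products of the \(H_a\)
have \(\ell^1\) operator norm at most \(1+\eps^2\), then all products of \(M_0,M_1\) are uniformly
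bounded. The mask depends semialgebraically on the data.
\end{theorem}

Throughout, \(f(t)=\max\{0,1-|t-1|\}\) is the hat function and \(\rho(c)\) is the joint spectral
radius of \(M_0,M_1\). A function \(\phi\) has \emph{stable shifts} if
\(\|\lambda\|_\infty\le C\|\sum_k\lambda_k\phi(\cdot-k)\|_\infty\) for all bounded sequences
\(\lambda\). A real algebraic number is input as a polynomial and an isolating interval.

\begin{theorem}
\label{thm:main}
There is an integer \(N\) such that the following hold for scalar binary masks supported in
\(\{0,\ldots,N\}\).
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For masks with real algebraic coefficients, it is undecidable whether
\(\sup_n\|V_c^nf\|_\infty<\infty\), and it is undecidable whether \(\rho(c)\le1\).

\item Consider masks with real algebraic coefficients for which \(V_c^nf\) is promised to converge
uniformly to a function \(\phi\) with stable shifts. It is undecidable whether \(\phi\in C^{1/2}\).
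It is also undecidable whether the H\"older exponent of \(\phi\) is at least \(1/2\), and whether
\(\|V_c^nf-\phi\|_\infty=O(2^{-n/2})\).

\item For rational masks with \(\sum_jc_{2j}=\sum_jc_{2j+1}=1\), written in binary, it is
PSPACE-hard to decide whether \(V_c^nf\) converges uniformly. The same holds for deciding whether
\(V_c\phi=\phi\) has a nonzero continuous compactly supported solution.
\end{enumerate}
\end{theorem}

In particular, no algorithm decides for all such algebraic masks whether the networks of
\cite{refinable,atlas} attain a prescribed convergence rate. We have not found an undecidability
theorem for scalar univariate masks with dilation two in the literature. The length \(N\) is very
large, and we do not estimate it. Parts (a) and (b) use algebraic coefficients and are not proved
here for rational masks. Part (c) asserts hardness only.

The proof has three components. First, we start from the mask \(1-z\), whose cascade neither grows
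nor decays along any digit sequence. We perturb it by \emph{digit filters}, which act to first order
only on a prescribed pattern of digits. With them we impose any desired first-order coupling between
finitely many parallel families of digit sequences, called tracks.

Second, the filters interact at higher orders, and these interactions cannot all be removed. We
remove them through order six and then solve finitely many equations exactly. The remaining error is
exponentially small in the distance between consecutive uses of the matrices \(H_a\). Auxiliary
tracks create a loss that decays more slowly in this distance and absorbs the error.

Third, every departure from the tracks costs a fixed first-order amount. This gives a bound along
all digit sequences, including those that encode nothing.

We borrow from \cite{atlas} the description of the cascade by fibers of integer translates and
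finite windows. The reduction in Section~\ref{ss:reduction} is a standard persistence argument for
an invariant bundle, as in \cite{HPS}. Turning a threshold problem into a growth problem by
restarting the computation is the idea of \cite{BT}. A continuous-time undecidability theorem, which
is related to our near-identity setting but is not used, appears in \cite{CT}.

\subsection{Organization}

Section~\ref{sec:prelim} writes the cascade as an operator on the \(2\)-adic integers.
Section~\ref{sec:tracks} constructs the tracks and filters, and Section~\ref{sec:cocycle} constructs
the mask. Section~\ref{sec:bounded} proves boundedness and the simulation theorem.
Section~\ref{sec:machines} encodes counter machines by matrices near the identity.
Section~\ref{sec:regularity} proves Theorem~\ref{thm:main}, and Section~\ref{sec:conclusion} records
the questions left open.

\section{Preliminaries}
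\label{sec:prelim}

This section relates the transition matrices to a single operator whose state records both the
digits and the carry. It also collects two properties of the Thue--Morse sequence.

\subsection{Symbols and matrix products}

Unless marked otherwise, vectors and masks carry the \(\ell^1\) norm, and matrices carry the induced
norm. For a word \(w=a_1\cdots a_n\) and matrices \(H_a\), we put \(H_w=H_{a_n}\cdots H_{a_1}\). A
mask is identified with its symbol \(c(z)=\sum c_jz^j\). With
\(c^{[n]}(z)=\prod_{i<n}c(z^{2^i})\), one has
\begin{equation}
\label{eq:iterate}
 V_c^ng=\sum_kc^{[n]}_k\,g(2^n\cdot-k),
 \qquad
 \|V_c^nf\|_\infty=\|c^{[n]}\|_\infty .
\end{equation}
The \((i,k)\) entry of \(M_{q_{n-1}}\cdots M_{q_0}\) is \(c^{[n]}_{y+2^ni-k}\), where
\(y=\sum_tq_t2^t\), and every coefficient of \(c^{[n]}\) occurs in this way. The largest norm of a
product of length \(n\) thus lies between \(\|c^{[n]}\|_\infty\) and \(N\|c^{[n]}\|_\infty\). In
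particular, \(\rho(c)=\lim\|c^{[n]}\|_\infty^{1/n}\).

\subsection{The cascade on the 2-adic integers}

An element \(y\in\Z_2\) is a binary digit sequence \(\sum_{i\ge0}q_i2^i\), and
\(\sigma y=(y-q_0)/2\) is its shift. Let \(p\) be odd and let \(G=p^{-1}\Z\subset\Z_2\). Note that
\(G\cap2\Z_2=2G\). It is convenient to allow finitely supported masks indexed by \(G\), since the
substitution \(z\mapsto z^p\) will restore integer indices. For \(j\in G\), the symbol \(|j|\) means
the real absolute value.

For such a mask \(b\), define an operator on \(\ell^1(\Z_2)\) by
\[
 T_b\delta_y=\sum_{j\equiv y\ (\mathrm{mod}\ 2)}b_j\,\delta_{(y-j)/2}.
\]
It is linear in \(b\), and \(\|T_b\|\le\|b\|\). Induction gives
\begin{equation}
\label{eq:composition}
 T_{b^{(n-1)}}\cdots T_{b^{(0)}}\delta_y
 =\sum_{k\equiv y\ (\mathrm{mod}\ 2^n)}B_k\,\delta_{(y-k)/2^n},
 \qquad
 B(z)=\prod_{i<n}b^{(i)}(z^{2^i}).
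\end{equation}
Hence two starting points that agree modulo \(2^n\) produce, after \(n\) steps, vectors that are
translates of one another. For a mask on \(\{0,\ldots,N\}\) and \(y\equiv q\pmod2\), we have
\begin{equation}
\label{eq:TM}
 T_c\delta_{y-k}=\sum_{i=0}^{N-1}(M_q)_{ik}\,\delta_{\sigma y-i},
 \qquad 0\le k<N.
\end{equation}

\subsection{The Thue--Morse mask}

Let \(c_\circ=1-z\) and \(T_\circ=T_{c_\circ}\). Define \(\tau(k)\in\{\pm1\}\) by
\(\sum_{k\ge0}\tau(k)z^k=\prod_{i\ge0}(1-z^{2^i})\), so that \(\tau(k)\) is \(-1\) raised to the
binary digit sum of \(k\). Then
\begin{equation}
\label{eq:base}
 T_\circ^n\delta_y=\tau(y\bmod2^n)\,\delta_{\sigma^ny}.
\end{equation}

\begin{lemma}
\label{lem:tm}
Every string of at most \(2^{k-2}\) consecutive terms of \(\tau\), where \(k\ge2\), occurs up to
sign within \(\tau(0),\ldots,\tau(2^k-1)\). No nonzero linear form vanishes on all strings of
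\(\tau\) of a given length.
\end{lemma}

\begin{proof}
The sequence consists of signed copies of its first \(2^{k-2}\) terms, and the first three signs are
\(+,-,-\). A string of the stated length lies within two adjacent copies, whose signs are equal or
opposite. This proves the first assertion. A vanishing form would make \(\sum\tau(k)z^k\) rational.
But this function is positive on \((0,1)\) and is \(O((1-z)^n)\) as \(z\uparrow1\), for every \(n\).
\end{proof}

\section{Tracks and digit filters}
\label{sec:tracks}

We now choose the digit sequences that carry the simulation, and show that perturbations of
\(c_\circ\) can act on them in an arbitrary way to first order. Fix \(D,r\ge1\). Throughout
Sections~\ref{sec:tracks}--\ref{sec:bounded}, all choices and constants are ultimately determined by
\(D\) and \(r\).

\subsection{Parallel tracks}

Choose \(h\ge2\) with \(p=2^h-1\ge2D\). Put \(\mu=(r+2)h\), let \(P\ge4\mu\) be an even multiple of
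\(h\), and set
\[
 \ell=2P+\mu,\qquad \kappa=P-\mu.
\]
Since \(P\ge24\), we have \(\ell+1\le2^{\kappa-2}\). Let \(\Sigma=\{0,\ldots,r\}^{\N}\), with shift
also denoted by \(\sigma\). For \(0\le g<p\) and \(\omega\in\Sigma\), define
\[
 x_g(\omega)=-\frac gp+\sum_{i\ge0}d_{\omega_i}2^{Pi}\in\Z_2,
 \qquad
 d_a=1+2^{h(a+1)}.
\]
The set \(x_g(\Sigma)\) is \emph{track} \(g\).

In base \(2^h\), every digit of \(-g/p\) equals \(g\). Thus \(x_g(\omega)\) consists of blocks of
\(P\) binary digits, and in each block exactly two base-\(2^h\) digits are raised from \(g\) to
\(g+1\), with no carry between base-\(2^h\) digits. A block determines its track and its letter.
Its binary digit sum is even, and its value lies in \([1,2^P-2]\). Also,
\(\sigma^Px_g(\omega)=x_g(\sigma\omega)\).

Call the first \(\mu\) binary positions of each block \emph{marked}. The sequence \(x_g(\omega)\)
agrees with its \(h\)-periodic background \(-g/p\) at all unmarked positions, and differs from it at
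the first position of every block.

Let \(U_g\) be the set of \(y\in\Z_2\) that agree modulo \(2^\ell\) with a point of track \(g\). It
is a union of cylinders \(y_0+2^\ell\Z_2\), one for each choice of
\((\omega_0,\omega_1,\omega_2)\). All these cylinders, over all \(g\), are disjoint. Put
\(U=\bigcup_gU_g\).

\begin{lemma}[Recognition of block boundaries]
\label{lem:recognition}
If \(y\in U\) and \(0<s<P\), then \(\sigma^sy\notin U\).
\end{lemma}

\begin{proof}
Otherwise some \(\sigma^sx_g(\omega)\) and \(x_{g'}(\omega')\) agree in positions \(0,\ldots,P\).
Within \([0,P)\), their marked positions lie in \([0,\mu)\cup[P-s,P-s+\mu)\). The complement
contains \(h\) consecutive positions, so the two backgrounds coincide. The first sequence differs
from this background at \(P-s\). That position must be marked for the second sequence, so
\(P-s<\mu\). The second differs from the background at \(P\), which in the same way gives
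\(s<\mu\). This contradicts \(P\ge4\mu\).
\end{proof}

\subsection{Finite windows and block matrices}

Let \(R\ge2\) be an integer and \(W=G\cap[-R,R]\). A mask is \emph{admissible} for \(W\) if it is
supported in \([1-R,R-1]\). For admissible \(c\), the operator \(T_c\) maps vectors supported in
\(y+W\) to vectors supported in \(\sigma y+W\).

Identify the vectors supported in \(x_0(\omega)+W\) with \(E=\R^W\). By \eqref{eq:composition},
\(T_c^P\) is then represented by a matrix \(S_{\omega_0}:E\to E\), which depends only on the first
letter of \(\omega\) and is polynomial in \(c\). Write
\(S^{(n)}(\omega)=S_{\omega_{n-1}}\cdots S_{\omega_0}\), and use a superscript \(\circ\) when
\(c=c_\circ\). The track points define an isometric embedding
\[
 \iota:\R^p\to E,\qquad \iota e_g=\delta_{-g/p}.
\]
Since the blocks have even digit sums, \(S_a^\circ\iota=\iota\).

\begin{lemma}[Absorption of carries]
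\label{lem:merge}
There are an integer \(m\ge1\) and matrices \(\pi_\omega:E\to\R^p\), depending only on the first
\(m\) letters of \(\omega\), such that
\[
 S^{\circ(m)}(\omega)=\iota\pi_\omega,\qquad
 \pi_\omega\iota=I,\qquad
 \pi_{\sigma\omega}S^\circ_{\omega_0}=\pi_\omega .
\]
\end{lemma}

\begin{proof}
A point of \(x_0(\omega)+W\) equals \(x_g(\omega)+k\) for some \(g\) and an integer \(k\) with
\(|k|\le R+1\). Take \(m\) with \(2^{P(m-1)}\ge R+1\). Block \(m-1\) has value in \([1,2^P-2]\), so
adding \(k\) changes no later block. The first identity follows from \eqref{eq:base}. The other two
follow from it and from \(S_a^\circ\iota=\iota\).
\end{proof}

The \emph{first-order effect} of a mask \(b\) is the matrix function
\[
 (\cD b)(\omega)=\pi_{\sigma\omega}\,
 \frac{d}{d\eps}\Big|_{\eps=0}S_{\omega_0}(c_\circ+\eps b)\,\iota .
\]
Equivalently, for all large \(n\),
\begin{equation}
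\label{eq:effect}
 \sum_{s=0}^{P-1}T_\circ^{Pn-s-1}T_bT_\circ^s\delta_{x_g(\omega)}
 =\sum_{g'}(\cD b)(\omega)_{g'g}\,\delta_{x_{g'}(\sigma^n\omega)}.
\end{equation}
Thus \(\cD\) is linear and independent of the window, and \(\cD c_\circ=PI\).

\subsection{Digit filters}

The first part of the next lemma gives full control on the tracks. The second part controls one
particular filter on all of \(\Z_2\).

\begin{lemma}[Digit filters]
\label{lem:filters}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For every locally constant \(\Psi:\Sigma\to\Q^{p\times p}\), there is a rational mask \(b\)
with \(b(1)=0\) and \(\cD b=\Psi\).
\item Let \(\beta_0,\ldots,\beta_{p-1}\ge0\) be rational. Put \(\beta(y)=\beta_g\) on \(U_g\) and
\(\beta(y)=0\) off \(U\). There is a rational mask \(b\) with \(b(1)=0\),
\(\cD b=\diag(\beta_g)\), and
\begin{equation}
\label{eq:peak}
 \|T_\circ^{3P-1}T_b\delta_y\|\le\beta(y),\qquad y\in\Z_2.
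\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a cylinder \(\cC=y_0+2^\ell\Z_2\) of \(U_g\), with \(0\le y_0<2^\ell\). For \(t\in G\), set
\[
 b(z)=z^{y_0+2^\ell t}\,\frac{(1-z^{2^\ell})^\ell}{\prod_{i=1}^{\ell-1}(1-z^{2^i})}.
\]
This is a finitely supported mask with integer coefficients, and \(b(1)=0\). By
\eqref{eq:composition},
\begin{equation}
\label{eq:localize}
 T_\circ^{\ell-1}T_b\delta_y
 =\mathbf 1_{\cC}(y)\sum_{k=0}^\ell(-1)^k\binom\ell k\delta_{\sigma^\ell y-t-k}.
\end{equation}
By Lemma~\ref{lem:recognition}, only \(s=0\) contributes to \eqref{eq:effect}, and only for starting
points in \(\cC\).

Fix \(g'\) and \(i\ge0\). The positions in \([\ell+Pi,P(i+3))\) are unmarked. Hence
\[
 \sigma^\ell x_{g'}(\omega)
 =n(\omega)+2^{Pi}n_0+2^{Pi+\kappa}x_{g'}(\sigma^{i+3}\omega),
\]
where the integer \(n_0\) is independent of \(\omega\), and \(n(\omega)\in[0,2^{Pi})\) determines
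\(\omega_3,\ldots,\omega_{i+2}\). Given an integer \(j\) with
\begin{equation}
\label{eq:jrange}
 \ell\le j\le2^{Pi+\kappa}-2^{Pi},
\end{equation}
choose \(t=(g'-g)/p+2^{Pi}n_0-j\). Since
\(\sigma^\ell x_g(\omega)=\sigma^\ell x_{g'}(\omega)+(g'-g)/p\), we get
\[
 \sigma^\ell x_g(\omega)-t-k
 =\bigl(n(\omega)+j-k\bigr)+2^{Pi+\kappa}x_{g'}(\sigma^{i+3}\omega).
\]
The term in parentheses lies in \([0,2^{Pi+\kappa})\). Applying \(T_\circ^{Pi+\kappa}\) to
\eqref{eq:localize} therefore gives
\begin{equation}
\label{eq:filter-effect}
 (\cD b)(\omega)=\mathbf 1_{\cC}(x_g(\omega))\,\Delta(n(\omega)+j)\,e_{g'}e_g^\trans,
 \qquad
 \Delta(n)=\sum_{k=0}^\ell(-1)^k\binom\ell k\tau(n-k).
\end{equation}

(i) We claim that the vectors \((\Delta(n+j))_{0\le n<2^{Pi}}\), with \(j\) in \eqref{eq:jrange},
span \(\Q^{2^{Pi}}\). Suppose a nonzero vector is orthogonal to all of them. Since a product of
nonzero polynomials is nonzero, it yields a nonzero linear form vanishing on every string of
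\(\tau\) of length \(2^{Pi}+\ell\) inside \([0,2^{Pi+\kappa})\). This length is at most
\(2^{Pi+\kappa-2}\), so Lemma~\ref{lem:tm} gives a contradiction. Linear combinations of our filters
thus produce any rational function of \(\omega_3,\ldots,\omega_{i+2}\), in the entry \((g',g)\) and
on the cylinder \(\cC\). Sum over entries and cylinders.

(ii) Take \(i=0\) and \(g'=g\). By Lemma~\ref{lem:tm}, the maximum \(\Theta\) of \(|\Delta(n)|\)
over \(n\ge\ell\) is positive and is attained at some \(j\) in \eqref{eq:jrange}. Use this \(j\).
For any \(y\in\cC\), choose \(n\in[2^\kappa,2^{\kappa+1})\) congruent to \(\sigma^\ell y-t\) modulo
\(2^\kappa\). As \(\ell+\kappa=3P\), the vector \(T_\circ^{3P-1}T_b\delta_y\) is a translate of
\[
 T_\circ^\kappa\sum_{k=0}^\ell(-1)^k\binom\ell k\delta_{n-k}=\gamma_0\delta_0+\gamma_1\delta_1 .
\]
The values \(\tau(0),\tau(1),\tau(2)=1,-1,-1\) give \(\Delta(n)=\gamma_0-\gamma_1\) and
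\(\Delta(n+2^\kappa)=-\gamma_0-\gamma_1\). Hence \(|\gamma_0|+|\gamma_1|\le\Theta\). The sum of the
masks \(\beta_gb/\Delta(j)\) over the disjoint cylinders has the required properties.
\end{proof}

\section{The reduced cocycle}
\label{sec:cocycle}

For masks near \(c_\circ\), the block matrices act on a \(p\)-dimensional quotient and contract the
remaining directions rapidly. We construct this quotient and then prescribe the action on it.

\subsection{Reduction to the tracks}
\label{ss:reduction}

Give \(\Sigma\) the metric \(4^{-n}\), where \(n\) is the length of the longest common prefix. We
write \(\Lip\) for the Banach spaces of Lipschitz matrix functions on \(\Sigma\), normed by the
supremum plus the Lipschitz constant. Multiplication and composition with \(\sigma\) are bounded
operations on these spaces.

\begin{lemma}[Reduction]
\label{lem:reduction}
Fix \(W\). For each admissible \(c\) near \(c_\circ\), there is a unique \(\Pi\) near \(\pi\) in
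\(\Lip\) such that, with \(\cA(\omega)=\Pi_{\sigma\omega}S_{\omega_0}\iota\),
\begin{equation}
\label{eq:intertwine}
 \Pi_\omega\iota=I,\qquad
 \Pi_{\sigma\omega}S_{\omega_0}=\cA(\omega)\Pi_\omega .
\end{equation}
Both \(\Pi\) and \(\cA\) are analytic functions of \(c\) with values in \(\Lip\), and
\begin{equation}
\label{eq:linearization}
 \cA=I+\cD(c-c_\circ)+O(\|c-c_\circ\|^2).
\end{equation}
For \(w\in\ker\Pi_\omega\) and \(n\ge0\),
\begin{equation}
\label{eq:kernel}
 \|S^{(m)}(\omega)w\|\le C\|c-c_\circ\|\,\|w\|,
 \qquad
 \|S^{(n)}(\omega)w\|\le C4^{-n}\|w\|.
\end{equation}
If \(c\) is a polynomial in \(\eps\) over \(\Q\) that equals \(c_\circ\) at \(\eps=0\), then the
Taylor coefficients of \(\cA\) in \(\eps\) are rational, locally constant, and independent of \(W\).
\end{lemma}

\begin{proof}
Write \(\Pi=\pi+Z\), with \(Z\) in the closed subspace of \(\Lip\) defined by \(Z_\omega\iota=0\).
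Equation \eqref{eq:intertwine} becomes
\[
 \Pi_{\sigma\omega}S_{\omega_0}(I-\iota\Pi_\omega)=0.
\]
The left side is polynomial in \((Z,c)\), lies in the same subspace, and vanishes at
\((0,c_\circ)\). Its derivative in \(Z\) at that point is \(\mathcal L-I\), where
\((\mathcal LZ)_\omega=Z_{\sigma\omega}S^\circ_{\omega_0}\). By Lemma~\ref{lem:merge},
\((\mathcal L^mZ)_\omega=Z_{\sigma^m\omega}\iota\pi_\omega=0\). Thus \(\mathcal L-I\) is
invertible, and the analytic implicit function theorem applies. The identity
\(\cA(\omega)=I+\Pi_{\sigma\omega}(S_{\omega_0}-S^\circ_{\omega_0})\iota\) gives
\eqref{eq:linearization}.

Next, \(S^{(m)}(\omega)=\iota\Pi_\omega+O(\|c-c_\circ\|)\), which proves the first bound in
\eqref{eq:kernel}. The second follows by iteration, because \(S_{\omega_0}\) maps
\(\ker\Pi_\omega\) into \(\ker\Pi_{\sigma\omega}\).

Each Taylor coefficient of \(Z\) is obtained from the earlier ones by finitely many products and
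shifts, followed by \(I+\mathcal L+\cdots+\mathcal L^{m-1}\). It is therefore rational and locally
constant. Finally, a solution for a larger window restricts to a solution for a smaller admissible
one, so local uniqueness gives independence of \(W\).
\end{proof}

Put \(\cA^{(n)}(\omega)=\cA(\sigma^{n-1}\omega)\cdots\cA(\omega)\). By \eqref{eq:intertwine},
\begin{equation}
\label{eq:cocycle}
 \cA^{(n)}(\omega)=\Pi_{\sigma^n\omega}S^{(n)}(\omega)\iota .
\end{equation}

\subsection{Matching through order six}

Split \(\R^p=\R^D\oplus\R^{p-D}\). The tracks \(g<D\) are \emph{neutral} and the others are
\emph{damped}. Let \(J:\R^D\to\R^{p-D}\) be the inclusion of the first \(D\) coordinates, and put
\(\nu=1-\eps\). For real matrices satisfying
\begin{equation}
\label{eq:near}
 \|H_a-I\|\le\eps^7,\qquad 1\le a\le r,
\end{equation}
our targets are
\begin{equation}
\label{eq:targets}
 A_0=\begin{pmatrix}I&0\\0&\nu I\end{pmatrix},
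 \qquad
 A_a=\begin{pmatrix}H_a&-\eps^3J^\trans\\ \eps^3J&I\end{pmatrix}A_0,
 \quad 1\le a\le r.
\end{equation}
The letter \(0\) is a pause. Any other letter applies \(H_a\) and sends a small copy of the state to
the damped tracks. That copy returns with a minus sign at later nonzero letters.

Let \(\bar A_a\) denote these targets when every \(H_a\) is the identity. They are polynomials in
\(\eps\) over \(\Q\), and \(A_a=\bar A_a+O(\eps^7)\). Let \(b^{(1)}\) be the filter of
Lemma~\ref{lem:filters}(ii) for
\begin{equation}
\label{eq:beta}
 \beta_g=P\quad(g<D),\qquad \beta_g=P-1\quad(g\ge D).
\end{equation}
By \eqref{eq:linearization}, the mask \((1-\eps)c_\circ+\eps b^{(1)}+\eps^2z^0\) has
\(\cA=\bar A_{\omega_0}+O(\eps^2)\).

Suppose that a polynomial mask has
\(\cA=\bar A_{\omega_0}+\eps^k\Psi+O(\eps^{k+1})\), with \(k\ge2\). By
Lemma~\ref{lem:reduction}, \(\Psi\) is rational and locally constant. Choose \(b^{(k)}\) with
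\(\cD b^{(k)}=-\Psi\) by Lemma~\ref{lem:filters}(i), and enlarge the window if necessary. Adding
\(\eps^kb^{(k)}\) cancels the term of order \(k\). We do this for \(k=2,\ldots,6\).

Lemma~\ref{lem:filters}(i) also provides a linear map \(\Xi\mapsto b_\Xi\), defined over \(\Q\), from
tuples \(\Xi=(\Xi_0,\ldots,\Xi_r)\) of real \(p\times p\) matrices to masks, such that
\((\cD b_\Xi)(\omega)=\Xi_{\omega_0}\) and \(b_\Xi(1)=0\). Now fix a window admissible for all these
masks, together with the integer \(m\) of Lemma~\ref{lem:merge}. Only then do we take \(\eps\)
small. We consider the masks
\begin{equation}
\label{eq:mask}
 c=(1-\eps)c_\circ+\eps^2z^0+\sum_{k=1}^6\eps^kb^{(k)}+b_\Xi,
 \qquad \max_a\|\Xi_a\|\le\eps^6 .
\end{equation}
They satisfy \(c(1)=\eps^2\). At each of them the derivative of \(\cA\) in \(c\) is
\(\cD+O(\eps)\). Hence
\begin{equation}
\label{eq:approx}
 \cA(\omega)=A_{\omega_0}+\Xi_{\omega_0}+O(\eps^7)\quad\text{in }\Lip .
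\end{equation}
In particular, if \(\omega\) and \(\omega'\) share their first \(i\ge1\) letters, then
\begin{equation}
\label{eq:variation}
 \|\cA(\omega)-\cA(\omega')\|\le C\eps^74^{-i}.
\end{equation}

\subsection{Exact matching of isolated letters}

Let \(\bar0\) be the zero sequence in \(\Sigma\). The matrix \(S_0\iota-\iota\cA(\bar0)\) has norm
\(O(\eps)\) and range in \(\ker\Pi_{\bar0}\). By \eqref{eq:kernel}, the limit
\[
 Y=\lim_{i\to\infty}S_0^i\,\iota\,\cA(\bar0)^{-i}
\]
exists uniformly in \(c\). It satisfies \(Y=\iota+O(\eps)\), \(\Pi_{\bar0}Y=I\), and
\(S_0Y=Y\cA(\bar0)\). The matrix \(\Pi_{\bar0}S_aY\) describes the letter \(a\) between two
infinitely long pauses.

\begin{proposition}[Exact matching]
\label{prop:exact}
For small \(\eps>0\) and matrices satisfying \eqref{eq:near}, one can choose \(\Xi\) in
\eqref{eq:mask} so that
\begin{equation}
\label{eq:exact}
 \cA(\bar0)=A_0,\qquad \Pi_{\bar0}S_aY=A_a\quad(1\le a\le r).
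\end{equation}
The choice can be made a semialgebraic function of \((\eps,H_1,\ldots,H_r)\) defined over \(\Q\).
For this mask, if \(\omega\) begins with \(0^{n-1}a\,0^{n'-1}\), where \(a\ne0\) and
\(n,n'\ge1\), then
\begin{equation}
\label{eq:gap}
 \|\cA^{(n)}(\omega)-A_aA_0^{n-1}\|\le C\eps^7\bigl(2^{-n}+2^{-n'}\bigr).
\end{equation}
If \(\omega\) begins with \(0^n\), then \(\|\cA^{(n)}(\omega)\|\le1+C\eps^7\).
\end{proposition}

\begin{proof}
For \(0\le a\le r\), put \(X_{a,i}=\cA^{(i+1)}(0^ia\bar0)\,\cA(\bar0)^{-i}\). By
\eqref{eq:cocycle}, these matrices converge to \(X_a=\Pi_{\bar0}S_aY\), and \(X_0=\cA(\bar0)\). For
\(i\ge1\),
\[
 X_{a,i}-X_{a,i-1}
 =\cA^{(i)}(0^{i-1}a\bar0)\bigl(\cA(0^ia\bar0)-\cA(\bar0)\bigr)\cA(\bar0)^{-i}.
\]
By \eqref{eq:variation}, this has norm at most \(C\eps^74^{-i}(1+C\eps)^{2i}\). Therefore
\begin{equation}
\label{eq:Xrate}
 \|X_{a,i}-X_a\|\le C\eps^72^{-i}.
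\end{equation}
Taking \(i=0\) and using \eqref{eq:approx}, we find \(X_a=A_a+\Xi_a+O(\eps^7)\). The continuous map
\(\Xi\mapsto(\Xi_a+A_a-X_a)_a\) thus sends the closed ball of radius \(\eps^6\) into itself.
Brouwer's theorem gives a fixed point, which solves \eqref{eq:exact}.

Condition \eqref{eq:exact} is equivalent to the existence of matrices \(\Pi',Y'\) with
\[
 \Pi'\iota=\Pi'Y'=I,\qquad \Pi'S_0=A_0\Pi',\qquad S_0Y'=Y'A_0,\qquad
 \Pi'S_aY'=A_a\quad(1\le a\le r).
\]
Indeed, \(S_0\) has \(p\) eigenvalues near \(1\), and the others have modulus at most \(1/4\). The
equations force the range of \(Y'\) and the kernel of \(\Pi'\) to be the two corresponding spectral
subspaces. The normalizations then force \(\Pi'=\Pi_{\bar0}\) and \(Y'=Y\). All these equations are
polynomial over \(\Q\). Choose the lexicographically least point \(\Xi\) of the compact solution
set. By the Tarski--Seidenberg theorem \cite{BPR}, this choice is semialgebraic over \(\Q\).

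Since \(\|A_0\|=1\), estimate \eqref{eq:variation} gives \(\|\cA(\omega)\|\le1+C\eps^74^{-i}\)
whenever \(\omega\) begins with \(i\ge1\) zeros. This proves the last assertion. It also bounds all
partial products of the \(n\) factors in \eqref{eq:gap}. Replacing \(\omega\) there by
\(0^{n-1}a\bar0\) changes the product by at most \(C\eps^7\sum_{i\ge0}4^{-i-n'}\), again by
\eqref{eq:variation}. The new product is \(X_{a,n-1}A_0^{n-1}\), so \eqref{eq:Xrate} gives
\eqref{eq:gap}.
\end{proof}

\section{Boundedness and the simulation theorem}
\label{sec:bounded}

Let \(c\) be the mask of Proposition~\ref{prop:exact}, and put \(T=T_c\). In the next two
subsections we assume that
\begin{equation}
\label{eq:Hbounded}
 \|H_w\|\le1+\eps^2\qquad\text{for every word }w\text{ over }\{1,\ldots,r\}.
\end{equation}
We bound the cascade first on the tracks and then everywhere.

\subsection{The bound along the tracks}

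\begin{lemma}
\label{lem:on-track}
For all \(\omega\in\Sigma\), \(n\ge0\), and \(g<D\), we have
\(\|\cA^{(n)}(\omega)e_g\|\le1+C\eps^2\).
\end{lemma}

\begin{proof}
Write the first \(n\) letters as \(0^{n_1-1}a_1\cdots0^{n_k-1}a_k\) followed by zeros, where
\(a_j\ne0\), and put \(n_{k+1}=1\). The final zeros contribute a factor of at most \(1+C\eps^7\).
By \eqref{eq:gap}, the \(j\)-th group acts as
\[
 \begin{pmatrix}H_{a_j}&-\eps^3\nu^{n_j}J^\trans\\ \eps^3J&\nu^{n_j}I\end{pmatrix}+O(\eta_j),
 \qquad \eta_j=\eps^7\bigl(2^{-n_j}+2^{-n_{j+1}}\bigr).
\]
Let \((u_j,v_j)\in\R^D\oplus\R^{p-D}\) be the state after \(j\) groups, so that \(u_0=e_g\) and
\(v_0=0\). Define \(s_0=0\) and \(s_j=\eps^3+\nu^{n_j}s_{j-1}\). Then \(\eps^3\le s_j\le\eps^2\)
for \(j\ge1\). We claim that
\begin{equation}
\label{eq:slaving}
 \|v_j-s_jJu_j\|\le\eps^4\|u_j\|.
\end{equation}
This holds for \(j=0\). Assume it for \(j-1\), and put \(t_j=\eps^3\nu^{n_j}s_{j-1}\). Then
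\begin{equation}
\label{eq:u-step}
 u_j=(H_{a_j}-t_jI)u_{j-1}+O(\eps^7\nu^{n_j}+\eta_j)\|u_{j-1}\|.
\end{equation}
In particular \(\|u_j-u_{j-1}\|\le C\eps^5\|u_{j-1}\|\). Moreover,
\[
 v_j-s_jJu_j=\nu^{n_j}(v_{j-1}-s_{j-1}Ju_{j-1})+s_jJ(u_{j-1}-u_j)+O(\eps^7)\|u_{j-1}\|.
\]
The right side has norm at most \(((1-\eps)\eps^4+C\eps^7)\|u_{j-1}\|\le\eps^4\|u_j\|\). This proves
\eqref{eq:slaving}.

Now use the norm \(|u|_*=\sup_w\|H_wu\|\), where the empty word is allowed. It satisfies
\(\|u\|\le|u|_*\le(1+\eps^2)\|u\|\), and each \(H_a\) is nonexpansive in it. Write
\(H_a-t_jI=(1-t_j)H_a+t_j(H_a-I)\). For \(j\ge2\) we have \(t_j\ge\eps^6\nu^{n_j}\), so
\eqref{eq:u-step} gives
\[
 |u_j|_*\le\bigl(1-\tfrac12\eps^6\nu^{n_j}+C\eta_j\bigr)|u_{j-1}|_* .
\]
For \(j=1\) the factor is at most \(1+C\eps^7\). Since \(\nu\ge1/2\), the product of all the factors
is at most
\[
 \exp\Bigl(C\eps^7+\sum_{j=2}^k\bigl(2C\eps^72^{-n_j}-\tfrac12\eps^6\nu^{n_j}\bigr)\Bigr)
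 \le\exp(C\eps^7).
\]
Thus \(\|u_k\|\le1+C\eps^2\), and \(\|v_k\|\le C\eps^2\) by \eqref{eq:slaving}.
\end{proof}

\subsection{The bound along all digit sequences}

A stay on the tracks gains at most \(O(\eps^2)\), however long it lasts. We show that the exit which
ends it loses about \(\eps\).

\begin{proposition}
\label{prop:global}
If \eqref{eq:Hbounded} holds and \(\eps\) is small, then \(\sup_n\|T^n\|\le C\).
\end{proposition}

\begin{proof}
Put \(K_n=\max_{0\le i<n}\|T^i\|\). It suffices to prove
\begin{equation}
\label{eq:goal}
 \|T^n\delta_y\|\le\max\{C,K_n\},\qquad y\in\Z_2,\quad n\ge1.
\end{equation}
This is clear for \(n<P(m+4)\), so assume \(n\ge P(m+4)\).

\emph{Early exits.} We have \(T=(1-\eps)T_\circ+\eps T_{b^{(1)}}+O(\eps^2)\) in operator norm. By
\eqref{eq:peak}, \(\|T^{3P-1}T_{b^{(1)}}\delta_y\|\le\beta(y)+C\eps\). Hence, for all \(y\) and
\(3P\le n'\le n\),
\begin{equation}
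\label{eq:scalar}
 \|T^{n'}\delta_y\|\le(1-\eps)\|T^{n'-1}\delta_{\sigma y}\|
 +\bigl(\eps\beta(y)+C\eps^2\bigr)K_n .
\end{equation}
Let \(U'=\bigcup_{g<D}U_g\). Suppose that \(\sigma^{Pi}y\notin U'\) for some \(0\le i\le m\), and
take the least such \(i\). By Lemma~\ref{lem:recognition} and \eqref{eq:beta}, the values of
\(\beta\) along each of the first \(i\) blocks sum to \(P\). If \(\sigma^{Pi}y\in U\), those along
the next block sum to \(P-1\). Otherwise the next single value is \(0\). In both cases there is
\(1\le k\le P(m+1)\) with \(\sum_{s<k}\beta(\sigma^sy)=k-1\). Applying \eqref{eq:scalar} \(k\) times
gives
\begin{equation}
\label{eq:loss}
 \|T^n\delta_y\|\le\bigl((1-\eps)^k+(k-1)\eps+C\eps^2\bigr)K_n\le(1-\eps+C\eps^2)K_n .
\end{equation}

Let \(e(y)\in\N\cup\{\infty\}\) be the supremum of the \(e\) for which \(y\) agrees modulo
\(2^{Pe}\) with a point of some track. Estimate \eqref{eq:loss} applies if \(y\notin U'\). It also
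applies if \(e(y)\le m\). Indeed, if \(y,\sigma^Py,\ldots,\sigma^{Pm}y\) all lay in \(U'\), their
overlapping blocks would belong to one track, and \(e(y)\) would exceed \(m\).

\emph{Long stays.} It remains to treat \(y\in U'\) with \(e=e(y)>m\). The first \(e\) blocks of
\(y\) are those of some \(x_g(\omega)\) with \(g<D\). For finite \(i\le e\), the vector
\(T^{Pi}\delta_y\) is a translate of
\begin{equation}
\label{eq:split}
 S^{(i)}(\omega)\iota e_g=\iota\xi_i+w_i,
 \qquad \xi_i=\cA^{(i)}(\omega)e_g,\quad w_i\in\ker\Pi_{\sigma^i\omega}.
\end{equation}
Lemma~\ref{lem:on-track} gives \(\|\xi_i\|\le1+C\eps^2\). Also \(w_0=0\) and
\[
 w_{i+1}=S_{\omega_i}w_i+\bigl(S_{\omega_i}\iota-\iota\cA(\sigma^i\omega)\bigr)\xi_i .
\]
The last term is \(O(\eps)\) and lies in \(\ker\Pi_{\sigma^{i+1}\omega}\). The second bound in
\eqref{eq:kernel} therefore gives \(\|w_i\|\le C\eps\). In particular,
\(\|T^n\delta_y\|\le C\) if \(n<P(e+4)\), which includes the case \(e=\infty\).

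Suppose finally that \(n\ge P(e+4)\), and put \(i=e-m\). Then \eqref{eq:split} reads
\[
 T^{Pi}\delta_y=\sum_{g'}(\xi_i)_{g'}\,\delta_{y_{g'}}+w,
 \qquad y_{g'}=\sigma^{Pi}y+\frac{g-g'}p,
\]
where \(w\) is a translate of \(w_i\). The next \(m\) blocks of \(y\) still follow \(\omega\), so the
first bound in \eqref{eq:kernel} gives \(\|T^{Pm}w\|\le C\eps^2\). The first \(m\) blocks of
\(y_{g'}\) lie on track \(g'\). If one more did, then adding \((g'-g)/p\) would show that
\(\sigma^{Pi}y\) has \(m+1\) blocks on track \(g\), contrary to the definition of \(e\). Thus
\(e(y_{g'})=m\), and \eqref{eq:loss} applies to every \(y_{g'}\) with the exponent
\(n-Pi\ge P(m+4)\). We conclude that
\[
 \|T^n\delta_y\|\le\bigl((1+C\eps^2)(1-\eps+C\eps^2)+C\eps^2\bigr)K_n\le K_n .
\]
This proves \eqref{eq:goal}.
\end{proof}

\subsection{The simulation theorem}

\begin{theorem}[Simulation by a scalar binary mask]
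\label{thm:simulation}
Given \(D,r\ge1\), there are integers \(N,P,s\), an odd integer \(p\), a constant \(C\), a rational
\(\eps_0>0\), and binary words \(w_0,\ldots,w_r\) of length \(P\), with the following property.
There is a semialgebraic map, defined over \(\Q\), that assigns to each \(0<\eps\le\eps_0\) and all
real \(D\times D\) matrices with \(\|H_a-I\|\le\eps^7\), \(1\le a\le r\), a mask \(c\) on
\(\{0,\ldots,N\}\) such that:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \(c(1)=\eps^2\) and \(\|c-z^s(1-z^p)\|\le1/20\).
\item Put \(S_a=M_{w_a}\). There are \(X\in\R^{N\times D}\) and \(Q\in\R^{D\times N}\), of norm at
most \(C\), with \(QX=I\) and
\[
 \|S_0^nS_aS_0^n-XH_aQ\|\le C(1-\eps)^n,\qquad 1\le a\le r,\quad n\ge0.
\]
In particular, \(\rho(c)>1\) if some product of the \(H_a\) has spectral radius greater than one.
\item If all products of the \(H_a\) have norm at most \(1+\eps^2\), then all products of
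\(M_0,M_1\) have norm at most \(C\).
\end{enumerate}
\end{theorem}

\begin{proof}
Let \(\tilde c\) be the mask on \(G\) from Proposition~\ref{prop:exact}. Put \(s=pR\), \(N=2s+1\),
and \(c(z)=z^s\tilde c(z^p)\). Then (i) holds for small \(\eps\). The bijection \(y\mapsto py-s\) of
\(\Z_2\) conjugates \(T_{\tilde c}\) to \(T_c\). So (iii) follows from
Proposition~\ref{prop:global} and \eqref{eq:TM}.

The same bijection sends \(x_0(\omega)+W\) onto \(\{px_0(\omega)-k:0\le k<N\}\). Since
\(pd_a<2^P\), the blocks of \(px_0(\omega)\) are the numbers \(pd_{\omega_i}\). Let \(w_a\) list the
\(P\) binary digits of \(pd_a\), lowest first. By \eqref{eq:TM}, our block matrix \(S_a\) is
\(M_{w_a}\).

Let \(X\) consist of the first \(D\) columns of \(Y\), and \(Q\) of the first \(D\) rows of
\(\Pi_{\bar0}\). Then \(QX=I\), and \(QS_aX=H_a\) by \eqref{eq:exact}. The range of
\(I-Y\Pi_{\bar0}\) lies in \(\ker\Pi_{\bar0}\), so \eqref{eq:kernel} gives
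\[
 S_0^n=YA_0^n\Pi_{\bar0}+O(4^{-n})=XQ+O(\nu^n).
\]
This proves the estimate in (ii). Each \(XH_wQ\) is therefore a limit of products of \(M_0,M_1\), and
it has the same spectral radius as \(H_w\). Continuity of the spectral radius finishes the proof.
\end{proof}

\section{Counter machines near the identity}
\label{sec:machines}

To apply Theorem~\ref{thm:simulation}, we need hard instances that are close to the identity and
satisfy the norm bound in (iii). We obtain them from unipotent matrices, which can be conjugated
arbitrarily close to the identity.

Fix a deterministic counter machine \cite{Minsky}. Its input \(u\in\N\) is placed in the first
counter. An instruction either increments a counter, or branches according to whether a counter is
zero and decrements it if it is not. Constants in this section depend only on the machine.

\subsection{A unipotent encoding}

\begin{lemma}
\label{lem:unipotent}
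There are lower unitriangular integer \(d\times d\) matrices \(B_1,\ldots,B_{r-1}\), an integer row
\(\psi\), and a column \(v(u)\) of integer polynomials of degree at most two, such that
\(F_u(w)=\psi B_wv(u)\) has the following properties. If the machine does not accept \(u\), then
\(F_u(w)\le0\) for every word \(w\). If it accepts \(u\) within \(t\) steps, then \(F_u(w)=1\) for
some word with \(|w|\le C(t+u+1)^2\).
\end{lemma}

\begin{proof}
Number the control states, add an auxiliary counter that starts at zero, and allow all counters to
take integer values. Replace each nonzero branch for a counter by the following nondeterministic
routine, using new states. Decrement the counter once. Move any number of units from it to the
auxiliary counter, and require the counter to be zero. Then move any number of units back, and
require the auxiliary counter to be zero. The routine can be completed exactly when the counter was
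positive, and its net effect is one decrement.

A configuration, including the state, is now an integer vector \(x\). Each transition \(a\) is a
translation of \(x\), permitted when certain affine forms with integer coefficients vanish. Let
\(\gamma_a(x)\) be the sum of their squares. For an arbitrary word of transitions, perform all the
translations, and before each one add \(\gamma_a(x)\) to a register that starts at zero. Define
\[
 F_u(w)=1-(\text{register})-(\text{final state}-\text{accepting state})^2 .
\]
This equals \(1\) for a legal accepting run and is at most \(0\) otherwise. List the monomials in
\(x\) of degree at most two by increasing degree, followed by the register. Each transition acts on
this list by a lower unitriangular matrix, and \(F_u\) is linear in the list. During \(t\) steps of
the original machine the counters are at most \(t+u\), which gives the length bound.
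\end{proof}

\subsection{Damping and restarting}

For small \(\delta>0\), let \(\Lambda=\diag(1,\delta^2,\ldots,\delta^{2(d-1)})\). Then
\(\Lambda B_a\Lambda^{-1}=I+O(\delta^2)\). The vectors \(\tilde v=\Lambda v(u)/(1+u)^2\) and
\(\tilde\psi=\delta^{2d}\psi\Lambda^{-1}\) are bounded uniformly in \(u\) and \(\delta\). With
\(D=d+1\), define
\begin{equation}
\label{eq:H}
 H_a=\begin{pmatrix}1&0\\0&(1-\delta)\Lambda B_a\Lambda^{-1}\end{pmatrix}\quad(1\le a<r),
 \qquad
 H_r=\begin{pmatrix}1&\delta^3\tilde\psi\\ \delta^3\tilde v&(1-\delta)I\end{pmatrix}.
\end{equation}
For small \(\delta\), uniformly in \(u\), we have \(\|H_a-I\|\le2\delta\) for all \(a\), and every
lower right block has norm at most \(1-\delta/2\).

\begin{lemma}
\label{lem:machine}
For all sufficiently small \(\delta\), uniformly in \(u\), the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If the machine does not accept \(u\), every product of the \(H_a\) has norm at most
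\(1+C\delta^2\).
\item If \(F_u(w)=1\), then \(H_rH_wH_rH_1^j\) converges as \(j\to\infty\), with error at most
\(2(1-\delta/2)^j\), to a matrix of spectral radius
\begin{equation}
\label{eq:signal}
 1+\delta^{2d+6}(1-\delta)^{|w|}(1+u)^{-2}.
\end{equation}
All consecutive subproducts of these products have norm at most \(2\).
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix a word \(a_1a_2\cdots\). Let \(\lambda_j\) be the upper left entry of
\(H_{a_j}\cdots H_{a_1}\), with \(\lambda_0=1\). Decomposing by the last departure from the first
coordinate gives
\[
 \lambda_j=\lambda_{j-1}-\sum_{1\le i<j}K(i,j)\lambda_{i-1}.
\]
Here \(K(i,j)=0\) unless \(a_i=a_j=r\). In that case \(K(i,j)\) is a positive multiple of
\(-F_u(w)\), where \(w\) is \(a_{i+1}\cdots a_{j-1}\) with the letters \(r\) deleted. Hence
\(0\le K(i,j)\le C\delta^6(1-\delta/2)^{j-i}\). We show by induction that
\((1-\delta/4)\lambda_{j-1}\le\lambda_j\le\lambda_{j-1}\). The earlier inequalities imply
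\[
 0\le\sum_{i<j}K(i,j)\lambda_{i-1}
 \le C\delta^6\lambda_{j-1}\sum_{k\ge1}\Bigl(\frac{1-\delta/2}{1-\delta/4}\Bigr)^k
 \le C\delta^5\lambda_{j-1},
\]
which closes the induction. So the upper left entry of every product lies in \((0,1]\).

The rest of the first column has norm at most \(C\delta^3\sum_k(1-\delta/2)^k\le C\delta^2\). For
any other column, decompose by the first entrance into the first coordinate. The part that never
enters has norm at most \(1\). The entrances have total weight at most \(C\delta^2\), and each is
followed by the first column of a product. This proves (i).

(ii) The powers \(H_1^j\) converge to the projection onto the first coordinate, with error at most
\((1-\delta/2)^j\). The limit of our products therefore has rank one, and its nonzero eigenvalue is
the upper left entry of \(H_r H_wH_r\). This entry is \eqref{eq:signal}. The norm bounds follow from
\(\|H_a\|=1\) for \(a<r\) and \(\|H_r\|\le1+C\delta^3\).
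\end{proof}

\section{Regularity and convergence}
\label{sec:regularity}

We first translate growth estimates into statements about refinable functions. The arguments are
classical \cite{CDM,Rioul,JW}. We include them because the threshold case and the stability of the
shifts both matter here.

\subsection{From growth to regularity}

\begin{proposition}
\label{prop:regularity}
Let \(c\) be a mask on \(\{0,\ldots,N\}\) with \(\|c-z^s(1-z^p)\|\le1/10\), where \(p\) is odd. Let
\(b\) be a positive multiple of \(c\). Suppose that \(c^\sharp=(1+z)^Lb\), with \(L\ge1\), satisfies
\(c^\sharp(1)=2\), and put \(V=V_{c^\sharp}\). Let \(0<\alpha<1\).
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If \(\|b^{[n]}\|_\infty=O(2^{-\alpha n})\), then \(V^nf\) converges uniformly at the rate
\(O(2^{-\alpha n})\). Convergence at this rate implies that the limit belongs to \(C^\alpha\).
\item Every nonzero continuous compactly supported solution of \(V\phi=\phi\) has stable shifts and
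satisfies
\[
 \|b^{[n]}\|_\infty\le C\|\phi-\phi(\cdot-2^{-n})\|_\infty .
\]
\end{enumerate}
A uniform limit of \(V^nf\) is such a solution.
\end{proposition}

\begin{proof}
The iterates have a common compact support and integral one, which gives the last assertion.

(i) The transition matrices of a mask \((1+z)b'\) have all column sums equal to \(b'(1)\). On the
zero-sum vectors, in the basis of consecutive differences, they act as the transition matrices of
\(b'\). Thus the matrices of \(\hat b=c^\sharp/(1+z)\) are simultaneously block triangular. Their
diagonal blocks are the matrices of \(b\) and the scalars \(2^{-1},\ldots,2^{1-L}\). Since
\(2^{-\alpha}>1/2\), their products of length \(n\) are \(O(2^{-\alpha n})\). The same bound then
holds for the coefficients of
\[
 (1-z)(c^\sharp)^{[n]}=(1-z^{2^n})\hat b^{[n]} .
\]
The integer shifts of \(f\) and of \(Vf\) both sum to one. Hence \(Vf-f=g-g(\cdot-1)\) for a
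continuous compactly supported \(g\). By \eqref{eq:iterate},
\(\|V^{n+1}f-V^nf\|_\infty=O(2^{-\alpha n})\), which proves convergence at this rate.

Given this rate, \(V^{n+1}f-V^nf\) is \(O(2^{-\alpha n})\) and is piecewise linear with nodes in
\(2^{-n-1}\Z\). Its increment over a distance \(t\) is therefore at most
\(C2^{-\alpha n}\min\{1,2^nt\}\). Summing over \(n\) gives \(O(t^\alpha)\).

(ii) We have \(\hat\phi(2\xi)=\frac12c^\sharp(e^{-i\xi})\hat\phi(\xi)\). Iteration shows that
\(\hat\phi\) is a multiple of \(\hat\phi(0)\), so \(\hat\phi(0)\ne0\). Let \(Z\) be the set of
points \(e^{-i\xi}\), with \(\xi\) real, such that \(\hat\phi(\xi+2\pi k)=0\) for all \(k\in\Z\). By
the theorem of Jia and Micchelli \cite{JM}, a continuous compactly supported function has stable
shifts if and only if this set is empty. Since \(\hat\phi\) is entire, \(Z\) is finite, and
\(1\notin Z\).

If \(\zeta^2\in Z\), each of \(\pm\zeta\) either belongs to \(Z\) or is a zero of \(c^\sharp\). On
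the unit circle, a zero \(\zeta\) of \(c\) satisfies \(|1-\zeta^p|\le1/10\). As \(p\) is odd and
\(c^\sharp(1)\ne0\), the points \(\pm\zeta\) cannot both be zeros of \(c^\sharp\). So every element
of \(Z\) has a square root in \(Z\), and squaring permutes this finite set. If \(\zeta\in Z\), it
follows that \(-\zeta\notin Z\), and hence \(c(-\zeta)=0\). The same applies to \(\zeta^2\). This
gives \(|1+\zeta^p|\le1/10\) and \(|1+\zeta^{2p}|\le1/10\), which is impossible. Thus \(Z\) is
empty.

Finally, \eqref{eq:iterate} gives
\[
 \phi-\phi(\cdot-2^{-n})=\sum_k\bigl((1-z)(c^\sharp)^{[n]}\bigr)_k\,\phi(2^n\cdot-k).
\]
Stability bounds these coefficients by \(C\|\phi-\phi(\cdot-2^{-n})\|_\infty\). The same bound holds
for \((1-z)^L(c^\sharp)^{[n]}=(1-z^{2^n})^Lb^{[n]}\). Since \(b^{[n]}\) has degree less than
\(N2^n\), division by \((1-z^{2^n})^L\) increases the bound only by a factor independent of \(n\).
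\end{proof}

\subsection{Undecidability}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
Fix a counter machine whose set of accepted inputs is not recursive. Apply
Theorem~\ref{thm:simulation} with the integers \(D,r\) of \eqref{eq:H}. Fix \(L\) so large that the
algebraic number \(\eps=2^{3/4-L/2}\) is at most \(\eps_0\). Then fix a rational \(\delta>0\) so
small that Lemma~\ref{lem:machine} applies, \(2\delta\le\eps^7\), and the bound in part (i) of that
lemma is at most \(1+\eps^2\).

For each input \(u\), the matrices \eqref{eq:H} are rational. Let \(c_u\) be the associated mask. It
is the value of one fixed semialgebraic map over \(\Q\) at an algebraic point. Its coefficients are
therefore algebraic and can be computed from \(u\) by quantifier elimination.

If \(u\) is not accepted, Lemma~\ref{lem:machine}(i) and Theorem~\ref{thm:simulation}(iii) show that
\(\|c_u^{[n]}\|_\infty\) is bounded. If \(u\) is accepted, Lemma~\ref{lem:machine}(ii) and
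Theorem~\ref{thm:simulation}(ii) give \(\rho(c_u)>1\). Together with \eqref{eq:iterate}, this
proves (a).

For (b), put \(b=2^{-1/2}c_u\) and \(c_u^\sharp=(1+z)^Lb\). Then
\(c_u^\sharp(1)=2^{L-1/2}\eps^2=2\). The transition matrices of \(c_u\) have norm at most \(21/20\),
so \(\|b^{[n]}\|_\infty\le2^{-n/4}\) for every \(u\). By Proposition~\ref{prop:regularity}, the
cascade of \(c_u^\sharp\) always converges uniformly to a function \(\phi_u\) with stable shifts.

If \(u\) is not accepted, then \(\|b^{[n]}\|_\infty=O(2^{-n/2})\). The cascade converges at this
rate, and \(\phi_u\in C^{1/2}\). If \(u\) is accepted, then \(\rho(b)>2^{-\alpha}\) for some
\(\alpha\in(0,1/2)\). Proposition~\ref{prop:regularity}(ii) shows that \(\phi_u\notin C^\alpha\),
and part (i) then rules out the rate \(O(2^{-n/2})\). Each of the three properties in (b) is thus
equivalent to nonacceptance of \(u\). All the masks have length bounded independently of \(u\).
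\end{proof}

\subsection{Hardness for rational masks}

For a computation of bounded length, the two cases are separated by a quantitative gap. This lets
us round the mask to a rational one.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Fix a PSPACE-complete language. Storing the two halves of a Turing tape in counters gives a counter
machine for it with the following property: a string of length \(k\) is encoded by an integer
\(u\le2^{O(k)}\), and an accepting computation takes at most \(2^{\poly(k)}\) steps. Below, all
polynomial bounds are fixed in advance, so that the parameters can be computed from the input in
polynomial time.

Apply Theorem~\ref{thm:simulation} for this machine, and fix \(\eps_1=2^{-L_1}\le\eps_0/2\). All
estimates will be uniform for \(\eps\in[\eps_1,2\eps_1]\). Choose \(\delta=2^{-\poly(k)}\) small
enough for Lemma~\ref{lem:machine} and Theorem~\ref{thm:simulation} to apply as before, and so that
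the word \(w\) of Lemma~\ref{lem:unipotent} has \(|w|\le1/\delta\) in the accepting case. Let \(c\)
be the resulting mask. We use the following estimate, obtained by expanding the product. If all
consecutive subproducts of \(n\) matrices have norm at most \(C\ge1\), then changing each factor by
at most \(t\) changes the product by at most
\begin{equation}
\label{eq:perturb}
 C\bigl((1+Ct)^n-1\bigr).
\end{equation}

\emph{Accepted inputs.} The number \eqref{eq:signal} is at least \(1+2\eta\), for a fixed choice of
\(\eta=2^{-\poly(k)}\). The spectral radius is H\"older continuous on bounded sets of matrices of a
fixed size. By Lemma~\ref{lem:machine}(ii), there are therefore \(j\le2^{\poly(k)}\) and
\(\eta'=2^{-\poly(k)}\) such that every matrix within \(\eta'\) of
\[
 X\,H_rH_wH_rH_1^j\,Q
\]
has spectral radius at least \(1+\eta\). This matrix is a product of at most \(2^{\poly(k)}\) factors
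\(XH_aQ\), and its consecutive subproducts are uniformly bounded. By \eqref{eq:perturb}, it stays
within \(\eta'\) if each factor is changed by at most some \(t=2^{-\poly(k)}\).

Theorem~\ref{thm:simulation}(ii) gives \(n=\poly(k)\) with
\(\|S_0^nS_aS_0^n-XH_aQ\|\le t/2\). The word defining \(S_0^nS_aS_0^n\) has polynomial length, so
changing the mask by a suitable \(2^{-\poly(k)}\) changes this product by at most \(t/2\). Every
mask \(c'\) on \(\{0,\ldots,N\}\) that is this close to \(c\) thus has a transition product of length
at most \(2^{\poly(k)}\) and spectral radius at least \(1+\eta\). Hence
\[
 \rho(c')\ge1+4\theta
\]
for a number \(\theta=2^{-\poly(k)}\le1\) that does not depend on \(\eps\).

\emph{Other inputs.} All transition products of \(c\) have norm at most \(C\). Estimate
\eqref{eq:perturb} gives \(\rho(c')\le1+C\|c'-c\|\), which is at most \(1+\theta\) for a suitable
tolerance \(2^{-\poly(k)}\).

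\emph{The rational mask.} Choose \(\eps=\eps_1(1+\theta)\). For each \(i\), the relation
\(c_i(\eps,H_1,\ldots,H_r)\le x\) is given by a fixed quantifier-free formula with rational
coefficients. Bisection therefore approximates \(c\) to the required tolerance in polynomial time.
Adjusting one coefficient, we obtain a rational \(c'\) within that tolerance such that
\(c'(1)=\eps^2\) and \(\|c'-z^s(1-z^p)\|\le1/10\). Put
\[
 b=(1+\theta)^{-2}c',\qquad c^\sharp=(1+z)^{2L_1+1}b .
\]
This rational mask has length bounded independently of the input, and it satisfies
\(c^\sharp(1)=2\) and \(c^\sharp(-1)=0\).

If the input is not accepted, then \(\rho(b)<1\). By Proposition~\ref{prop:regularity}, the cascade
converges uniformly to a nonzero continuous compactly supported solution. If the input is accepted,
then \(\rho(b)>1\). Part (ii) of that proposition shows that no such solution exists, and so the
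cascade does not converge. Since PSPACE is closed under complement, both problems are PSPACE-hard.
Taking the largest of the mask lengths used in (a), (b), and (c) completes the proof of
Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The two transition matrices of a scalar binary mask are highly constrained, but their products
simulate every finite family of matrices sufficiently near the identity. The family is not placed in
a common invariant subspace. It is recovered after long pauses along selected digit sequences, while
short pauses and all other digit sequences are made to lose enough to preserve boundedness. As a
result, at one fixed mask length, H\"older regularity is undecidable for algebraic masks and
convergence is PSPACE-hard for rational masks. The exact ReLU realizations of these iterates have
fixed width and linear depth, yet no algorithm decides for all algebraic masks whether they converge
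at the rate \(O(2^{-n/2})\).

Three questions remain open in this approach. The equations \eqref{eq:exact} are solved in algebraic
numbers, and rational solutions would extend the undecidability theorem to rational masks. Our
undecidable condition is \(\rho\le1\), whereas convergence corresponds to the strict inequality, and
we do not determine whether convergence of a scalar binary cascade is decidable. Finally, our masks
are long, and it would be interesting to know the least length at which undecidability occurs.

\end{document}
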